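# On the Rank of Mean-Field Interactions with Low Eluder Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mean-Field Model-Based Eluder Dimension (MF-MBED) of Huang, Yardim and He controls the sample complexity of mean-field RL with nonlinear model classes. We ask which classes have low MF-MBED when each agent interacts with $k$ randomly drawn partners. For general function classes, the eluder dimension can be exponentially smaller than the rank. We show that averaging over partners removes this gap. A class of pairwise interactions with $q$-dimensional outcomes and MF-MBED $d$ is $\epsilon$-close to a model that is linear in $(\mathrm{poly}(d,q)/\epsilon)^q$ known population statistics. If the agent's baseline drift is also unknown, $O(qd)^k$ features suffice for every order $k$. Both exponents, $q$ and $k$, are optimal. With an unknown baseline, high rank also forces a sample complexity lower bound for mean-field control. This gives a converse to the MF-MBED upper bound that applies to each such class individually.

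## 1 INTRODUCTION

In Mean-Field Reinforcement Learning (MFRL), an agent's transition depends on the state density $\mu$ of a large population. The learner must therefore predict transitions at densities it has never produced. Huang, Yardim and He (2024a) measure this difficulty by the MF-MBED, and use it to bound the sample complexity of Mean-Field Control (MFC) and Mean-Field Games (MFG). Their simplest example is the low-rank model, which is linear in a few known features of $\mu$. Their definition, however, applies to arbitrary classes.

Many population models come from a specific mechanism: an agent meets $k$ partners drawn from $\mu$, and the effect of the meeting is averaged. Contagion, imitation and McKean–Vlasov forces are of this kind with $k=1$. The meeting rule may depend on its unknown parameters in any nonlinear way. Two issues arise for such classes.

- **Which of them have low MF-MBED?** In general, low eluder dimension implies no useful linear structure. Parities on $p$ bits have eluder dimension $O(p)$ and approximate rank $2^{\Omega(p)}$ (Li et al., 2022).
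- **Is low MF-MBED needed?** In general, the eluder dimension can greatly overestimate the cost of learning. Thresholds on $n$ points have eluder dimension $\Theta(n)$, but binary search learns them.

This leads to our question:

> *When agents interact through random meetings, does low MF-MBED allow any dependence on the population beyond low rank?*

Our contributions are as follows.

- **Pairwise interactions.** For every class with $k=1$, low MF-MBED implies low rank (Thm. 5.1). The bound is polynomial in the MF-MBED, whereas covering arguments give an exponential one.
- **Interactions of any order.** With an unknown baseline, MF-MBED $d$ implies rank $O(qd)^k$. Moreover, high rank yields three-step MFC problems that are hard for every algorithm (Thm. 5.2).
- **Optimal exponents.** Two constructions show that neither exponent can be reduced (Props. 4.2 and 4.3).

None of the bounds in the main theorems depends on the number of states or models.

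## 2 RELATED WORK

**Statistical Efficiency of MFRL.** Huang et al. (2024a) give sufficient conditions for low MF-MBED and leave lower bounds open. Huang, He and Krause (2024b) show that a smaller, partial dimension suffices for games. They also construct one tabular class on which MFC is exponentially hard. Our lower bound instead starts from an arbitrary given class. Makkar et al. (2026) study offline learning of a representation of the population. Our results give conditions under which a small representation must exist.

**Eluder Dimension and Linear Structure.** Low rank implies low eluder dimension (Russo and Van Roy, 2013). For balls in a reproducing kernel Hilbert space, the eluder dimension is comparable to the information gain (K. Huang et al., 2021). The closest work is Li et al. (2022), who separate eluder dimension from rank exponentially. We obtain a converse without any convexity or linearity of the class, by using the convexity of its *domain*.

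**General Lower Bounds.** The Decision-Estimation Coefficient gives lower bounds for arbitrary model classes (Foster et al., 2021; Chen et al., 2024). It is the value of an optimization problem, and does not by itself identify the structure of a learnable class.

## 3 BACKGROUND

### 3.1 Setting and Notation

We use the finite-horizon mean-field MDP of Huang et al. (2024a). Transitions are $\mathbb P_h(\cdot|s,a,\mu_h)$, and rewards are known and lie in $[0,1/H]$. Each sample is one agent's trajectory, with the learner choosing both that agent's policy and the population's policy. In MFC, the goal is a policy with near-optimal return when everyone follows it.

Densities lie in the simplex $\Delta(\mathcal S)$ over a finite set $\mathcal S$ of arbitrary size. We write $\mathrm{TV}$ and $\mathbb H$ for the total variation and Hellinger distances, and $\|\cdot\|$ for the maximum norm.

Our subject is the dependence on $\mu$, so **we fix a triple $(h,s,a)$ throughout**. The results apply to each triple separately. The dependence on $(s,a)$ can remain nonlinear, since single-agent classes are a special case.

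### 3.2 Assumptions

**Assumption A (Regular Outcomes).** The candidate transitions are $\mathbb P_h(\cdot|s,a,\mu)=Q_{f(\mu)}$, where $f$ is unknown and $(Q_v)_{v\in[-2,2]^q}$ is a known family of distributions. For some $\kappa\ge1$ and both $\mathbf D\in\{\mathrm{TV},\mathbb H\}$,
$$\kappa^{-1}\|v-v'\|\le \mathbf D(Q_v,Q_{v'})\le\kappa\|v-v'\|,\qquad \mathrm{KL}(Q_v\|Q_{v'})\le\kappa^2\|v-v'\|^2 .$$

One example is a jump to one of $q+1$ successors, with $Q_v(l)=(3+v_l)/(6q)$ for $l\in[q]$ and $\kappa=9q$. Another is the Gaussian transition $\mathcal N(v,\sigma^2I_q)$ of Huang et al. (2024a), with $\kappa=O(1+\sigma+\sqrt q/\sigma)$.

**Assumption B (Interactions of Order $k$).** $\mathcal F$ is a finite class of functions
$$f(\mu)=\mathbb E_{y_1,\dots,y_k\overset{\text{iid}}\sim\mu}[W_f(y_1,\dots,y_k)],\qquad W_f:\mathcal S^k\to[-1,1]^q .$$

The kernels $W_f$ are otherwise arbitrary. Often the agent's own drift or jump rate is unknown too. The class with **unknown baseline** is
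$$\mathcal F^+:=\{f+b:\ f\in\mathcal F,\ b\in[-1,1]^q\}.$$

**Definition 3.1 (MF-MBED at a Fixed Triple).** Let $\alpha\ge1$. Densities $\mu_1,\dots,\mu_T$ are $\alpha$-weakly-$\eta$-independent for $\mathbf D$ if, for each $i$, some $f,f'$ in the class satisfy
$$\sum_{j<i}\mathbf D^2(Q_{f(\mu_j)},Q_{f'(\mu_j)})\le\eta^2,\qquad \mathbf D(Q_{f(\mu_i)},Q_{f'(\mu_i)})>\alpha\eta .$$
Take the greatest such $T$ over $\eta\ge\epsilon$. Its minimum over $\mathbf D\in\{\mathrm{TV},\mathbb H\}$ is $\mathrm{dimE}_\alpha(\mathcal F,\epsilon)$.

The original definition also lets $(s,a)$ vary along the sequence. Hence any upper bound on the MF-MBED of the full model class also bounds this quantity.

## 4 INTERACTION RANK

**Definition 4.1.** $\mathrm{rank}_\epsilon(\mathcal F)$ is the least $n$ for which there are features $\phi_1,\dots,\phi_n:\Delta(\mathcal S)\to\mathbb R$ and vectors $\psi_{f,l}\in\mathbb R^q$ with
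$$\Big\|f(\mu)-\sum_{l\le n}\phi_l(\mu)\psi_{f,l}\Big\|\le\epsilon\qquad\text{for all }f\in\mathcal F,\ \mu\in\Delta(\mathcal S).$$

The features depend only on the class, so they are known to the learner. For jump outcomes, this is the low-rank form of Huang et al. (2024a) at the fixed triple.

**Comparison with Known Bounds.** If $\mathrm{rank}_0(\mathcal F)=n\geq1$, then $\mathrm{dimE}_\alpha(\mathcal F^+,\epsilon)=O_\kappa(n\log(2n/\epsilon))$ by the standard Lem. C.1. In the other direction, the values on a maximal independent sequence approximately determine a model. Covering those values bounds the rank, but only by a quantity exponential in the dimension.

### 4.1 Concrete Examples with Low MF-MBED

The next two examples have much larger rank than MF-MBED. Their proofs are in Appx. C.

**Proposition 4.2 (Pairwise Interactions).** For every $q$ and $\epsilon\le1/16$, there is a class of order $1$ with $\mathrm{dimE}_\alpha(\mathcal F,\eta)\le1+9\kappa^4$ for all $\eta>0$, and
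$$\mathrm{rank}_\epsilon(\mathcal F)\ge\tfrac34(16\epsilon)^{-q}-1 .$$

**Proposition 4.3 (Higher Orders).** Let $q=1$ and $\kappa=O(1)$. For all $p\ge k\ge2$, there is a class of order $k$ with $\mathrm{dimE}_\alpha(\mathcal F^+,\eta)=O(p\log(p/\eta))$ for all $\eta\in(0,1]$, and
$$\mathrm{rank}_\epsilon(\mathcal F)\ge\binom pk-p\qquad\text{for some }\epsilon\ge p^{-O(k)}.$$

## 5 FROM LOW MF-MBED TO LOW RANK

Assumptions A and B are in force throughout this section.

### 5.1 Pairwise Interactions

**Theorem 5.1.** Let $k=1$ and $\epsilon\in(0,1]$, and let $d\ge1$ be an integer. If $\mathrm{dimE}_\alpha(\mathcal F,\epsilon_1)\le d$ at the scale $\epsilon_1=\frac{\epsilon}{16\alpha\kappa q(d+1)}$, then
$$\mathrm{rank}_\epsilon(\mathcal F)\le 4q\Big(\frac{65\,\alpha\kappa^2q\,d^{3/2}}{\epsilon}\Big)^q .$$
The features can be taken to be population averages, $\phi_l(\mu)=\mathbb E_{y\sim\mu}[\varphi_l(y)]$.

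For a scalar outcome such as an infection probability, $O(d^{3/2}/\epsilon)$ averages suffice. By Prop. 4.2, the power $\epsilon^{-q}$ is optimal even for constant $d$.

### 5.2 Any Order, and a Sample Complexity Lower Bound

An *MFC problem built on $\mathcal F^+$* has three steps:

1. From a common initial state, action $i$ leads to state $(y,i)$, where $y$ has a known law $\mu_i$.
2. The agent moves to $(o,i)$ with $o\sim Q_{f(\mu)}$. Here $\mu$ is the population's law of $y$, and $f\in\mathcal F^+$ is unknown.
3. The agent receives a known reward, a function of $(o,i)$ with values in $[0,1/3]$.

**Theorem 5.2.** Let $\epsilon\in(0,1]$, let $m\ge2$ be an integer, and put
$$r=8qm,\qquad R=164k^2r^3,\qquad \epsilon_0=\frac{\epsilon^2}{24\alpha^2\kappa^3R^{2k+2}} .$$
If $\mathrm{rank}_\epsilon(\mathcal F)>\binom{r+k}{k}$, then:

- **(a)** $\mathrm{dimE}_\alpha(\mathcal F^+,\epsilon_0)\ge m-1$.
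- **(b)** If $m\ge16\kappa^2$, then for every $\epsilon'\in(0,\epsilon_0]$ there is an MFC problem built on $m$ models from $\mathcal F^+$ with the following property. Any algorithm that returns an $\epsilon'$-optimal policy with probability at least $3/4$ in each model needs a budget of
$$K\ge\frac{m}{4608\,\kappa^4\epsilon'^2}\quad\text{trajectories.}$$

**Corollary 5.3.**

1. If $\mathrm{dimE}_\alpha(\mathcal F^+,\epsilon_0)\le d$, with $\epsilon_0$ computed from $m=d+2$, then $\mathrm{rank}_\epsilon(\mathcal F)\le\binom{8q(d+2)+k}{k}$.
2. Let $D\ge1$. Suppose every MFC problem built on $\mathcal F^+$ can be solved to each accuracy $\epsilon'$, with probability $3/4$, from $D/\epsilon'^2$ trajectories. Then $\mathrm{rank}_0(\mathcal F)\le O(q\kappa^4D)^k$. Hence $\mathrm{dimE}_\alpha(\mathcal F^+,\eta)=\tilde O(D^k)$ for fixed $k,q,\kappa$.

*Proof.* Part 1 is the contrapositive of (a). For part 2, apply (b) with $m=\lfloor4608\kappa^4D\rfloor+1$ to bound $\mathrm{rank}_\epsilon$ for every $\epsilon>0$. A nonzero minor stays nonzero under small perturbations, so the bound holds at $\epsilon=0$. Then apply Lem. C.1. ∎

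The exponent $k$ in part 1 is optimal. In Prop. 4.3 the relevant scale is $p^{-O(k)}$, so $d=O(kp\log p)$, while the rank is $\tilde\Omega(d^k)$ for fixed $k$.

For $k=1$, part 2 says that the linear dependence on MF-MBED in the bound of Huang et al. (2024a) is necessary for each class $\mathcal F^+$, up to logarithms and factors depending on $q,\kappa$. Here "necessary" refers to the worst MFC problem built on that class.

## 6 PROOF SKETCH

**Pairwise Interactions (Appx. A).** High rank gives many models that are separated by *signed* measures. An independent sequence needs genuine densities, and the positive part of a signed measure may expose all the models at once. We pair up models that nearly agree at one reference density, which costs the factor $\epsilon^{-q}$. We then show that the effect of a typical separating density on the other pairs can be cancelled by mixing in a further density.

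**Any Order (Appx. B).** We choose the density at which a scaled Jacobian minor of the class is largest. If the maximizing minor has fewer than $r$ rows, each nearby density can be moved to a low-dimensional slice while barely changing any model. Polynomial extrapolation then bounds the rank on the whole simplex. If it has $r$ rows, we find $m$ directions, each of which moves just one of $m$ models to first order. Choosing baselines that make those models coincide produces a hard $m$-armed bandit.

**Sources of the Tools.** The greedy selection is that of reduced basis methods (DeVore et al., 2013). Auerbach bases are used as in $\ell_1$ sampling (Dasgupta et al., 2009). Choosing a largest minor is the principle of Goreinov and Tyrtyshnikov (2001), which we apply to a matrix varying with $\mu$. The exact form of the slice argument is a known consequence of the Jacobian criterion (see Beecken et al., 2013). Our proof needs a version that tolerates approximation.

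## 7 DISCUSSION AND OPEN PROBLEMS

In the settings above, low MF-MBED forces the population to enter through few known features. Three questions remain.

**Removing the Baseline.** For $k\ge2$, we do not know whether Thm. 5.1 has an analogue with a known baseline. The sample complexity lower bound also uses the unknown baseline, even for $k=1$.

**Sharper Constants and Scales.** We have not shown that the power $d^{3/2}$ is optimal. The lower bound holds at accuracies polynomially smaller than the scale at which rank is measured, and it would be useful to narrow this gap.

**Games.** The rank bounds concern the model class and apply to both MFC and MFG. The lower bound is specific to control, since games can be learned under the smaller dimension of Huang et al. (2024b). We do not know which structure that dimension forces.

## A Proofs for Pairwise Interactions

We use **Auerbach's lemma**: every finite-dimensional normed space has a basis of unit vectors in which each coefficient of a vector is at most that vector's norm in absolute value.

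**Lemma A.1 (Compensation).** Let $x_1,\dots,x_n\in\mathbb R^D$ have mean $\bar x$. There are numbers $c_1,\dots,c_n\ge0$, with mean at most $D+1$, such that the following holds. Whenever $0<\omega<1$ and $\omega c_i\le1$, some $y\in\mathrm{conv}\{x_1,\dots,x_n\}$ satisfies $\omega x_i+(1-\omega)y=\bar x$.

*Proof.* Restrict the affine functions $\ell$ to these points, with the norm $|\ell|_*=\frac1n\sum_j|\ell(x_j)|$. This space has dimension at most $D+1$. Take an Auerbach basis $(\ell_b)$ and set $c_i=\sum_b|\ell_b(x_i)|$. The mean of the $c_i$ is at most $D+1$, and $|\ell(x_i)|\le c_i|\ell|_*$ for every $\ell$.

Suppose $y=(\bar x-\omega x_i)/(1-\omega)$ lies outside the convex hull. Then some affine $\ell$ is nonnegative on the hull and negative at $y$. For this $\ell$,
$$|\ell|_*=\ell(\bar x)<\omega\ell(x_i)\le\omega c_i|\ell|_*\le|\ell|_*,$$
a contradiction. ∎

**Proof of Thm. 5.1.**

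*Step 1: Greedy selection.* Let $V_0$ be the constant functions on $\mathcal S$. While some kernel $W_f$ has a coordinate at uniform distance more than $\epsilon$ from $V_{i-1}$, call that model $f_i$ and add all its coordinates to form $V_i$. The process stops after some number $n$ of steps. Averaging over $\mu$ gives $\mathrm{rank}_\epsilon(\mathcal F)\le1+qn$, with population averages as features.

By duality, some signed measure of $\ell_1$ norm $1$ annihilates $V_{i-1}$ and gives the chosen coordinate of $W_{f_i}$ an integral above $\epsilon$. It has total mass zero, so it equals $(\mu_i^+-\mu_i^-)/2$ for densities $\mu_i^\pm$. Thus
$$f_j(\mu_i^+)=f_j(\mu_i^-)\quad(j<i),\qquad\|f_i(\mu_i^+)-f_i(\mu_i^-)\|>2\epsilon.\tag{1}$$

Set
$$M=4(d+1),\qquad\omega=\frac1{4qM},\qquad\eta=\frac{\epsilon_1}{\kappa\sqrt d},\qquad N=\lceil2/\eta\rceil^q .$$
Then $\omega\epsilon=\alpha\kappa\epsilon_1$ and $M\le N\le(65\alpha\kappa^2qd^{3/2}/\epsilon)^q$. It suffices to prove $n<4N$, so suppose $n\ge4N$.

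*Step 2: Pairing.* Let $\rho=\frac1n\sum_i\mu_i^-$, and partition $[-1,1]^q$ into $N$ cubes of side at most $\eta$. Call $i$ *matched* if, for some $j<i$, the points $f_j(\rho)$ and $f_i(\rho)$ lie in the same cube. In that case fix such a $j$ and set $g_i=f_i-f_j$. Otherwise set $g_i=0$. At most $N$ indices are unmatched, and $\|g_i(\rho)\|\le\eta$ for all $i$.

*Step 3: Choosing typical indices.* Draw $i_1,\dots,i_M$ independently and uniformly from $[n]$. For each $t$, apply Lem. A.1 to the points
$$x_i=\big(g_{i_s}(\mu_i^-)\big)_{s\ne t}\in\mathbb R^{q(M-1)},\qquad i\in[n].$$
Their mean is $(g_{i_s}(\rho))_{s\neq t}$, because each $g_i$ is affine. The resulting numbers $c^{(t)}_i$ have mean at most $qM$ and do not depend on $i_t$.

Call $t$ *good* if $i_t$ is matched, $i_t$ differs from every other $i_s$, and $c^{(t)}_{i_t}\le4qM$. Each condition fails with probability at most $1/4$. So some outcome of the draw has at least $M/4=d+1$ good values. Fix that outcome and keep $d+1$ of them.

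*Step 4: The independent sequence.* For a good $t$, Lem. A.1 gives a mixture $\lambda_t$ of the $\mu_i^-$ such that the densities $\nu_t^\pm=\omega\mu_{i_t}^\pm+(1-\omega)\lambda_t$ satisfy
$$g_{i_s}(\nu_t^-)=g_{i_s}(\rho)\qquad\text{for all }s\ne t.$$
By (1), the same identity holds at $\nu_t^+$ whenever $i_s<i_t$. Also by (1), $\|g_{i_t}(\nu_t^+)-g_{i_t}(\nu_t^-)\|>2\omega\epsilon$. Choose $\nu_t\in\{\nu_t^+,\nu_t^-\}$ with $\|g_{i_t}(\nu_t)\|>\omega\epsilon$.

List the $\nu_t$ in decreasing order of $i_t$. At each density preceding $\nu_t$, the function $g_{i_t}$ has norm at most $\eta$. For either $\mathbf D$, the squared distances of this pair at the preceding densities therefore sum to at most $d\kappa^2\eta^2=\epsilon_1^2$. Its distance at $\nu_t$ exceeds $\omega\epsilon/\kappa=\alpha\epsilon_1$. This is an independent sequence of length $d+1$, a contradiction. ∎

## B Proofs for Interactions of Any Order

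Each $f\in\mathcal F$ extends to a polynomial of degree at most $k$ on $\mathbb R^{\mathcal S}$. Write $\partial_u$ for the directional derivative. On the simplex,
$$\|\partial_u\partial_{u'}f(\mu)\|\le k^2\|u\|_1\|u'\|_1.\tag{2}$$
Let $U=\{u\in\mathbb R^{\mathcal S}:\sum_yu(y)=0,\ \|u\|_1\le1\}$, and put $\tau=\epsilon/R^k$.

### B.1 High Rank Gives Independent Derivatives

We use **A. A. Markov's inequality**: a polynomial of degree at most $D$ that is bounded by $1$ in absolute value on $[0,1]$ has derivative bounded by $2D^2$ there.

**Lemma B.1.** Let $P$ have degree at most $D$, with $|P|\le V$ on $\Delta(\mathcal S)$. For $\mu\in\Delta(\mathcal S)$, $u\in U$ and $0\le t\le1/(5D^2)$,
$$|P(\mu+tu)-P(\mu)|\le V/2 .$$

*Proof.* Write $u=c(\nu-\nu')$ with densities $\nu,\nu'$ and $0\le c\le1/2$. Apply Markov's inequality on the segments from any density to $\nu$ and to $\nu'$. This gives $|\partial_uP|\le2D^2V$ on the simplex. Iterating gives $|\partial_u^jP|\le(2D^2)^jV$. Taylor's formula then bounds the difference by $(e^{2/5}-1)V\le V/2$. ∎

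**Lemma B.2.** If $\mathrm{rank}_\epsilon(\mathcal F)>\binom{r+k}k$, then there are a density $\mu_0$, coordinates $\chi_1,\dots,\chi_r$ of models in $\mathcal F$, and vectors $v_1,\dots,v_r$ of total mass zero, such that
$$\partial_{v_a}\chi_{b}(\mu_0)=\mathbb 1[a=b],\qquad\|v_a\|_1\le r/\tau .$$

*Proof.* Let $\mathcal X$ be the set of all coordinates of all models. A *$j$-minor* is a polynomial
$$z\mapsto\det\big(\partial_{u_b}\chi_a(z)\big)_{a,b\le j},\qquad\chi_a\in\mathcal X,\ u_b\in U,$$
and the $0$-minor is $1$. Maximize $\tau^{-j}|P(\mu)|$ over $0\le j\le r$, all $j$-minors $P$, and all densities $\mu$. The maximum exists by compactness. Fix a maximizer, with size $j$, rows $\chi_a$, directions $u_b$, matrix $A(z)$ and density $\mu_0$. Put $V=|\det A(\mu_0)|>0$.

If $j=r$, every cofactor of $A(\mu_0)$ is at most $V/\tau$ in absolute value. So the entries of $A(\mu_0)^{-1}$ are bounded by $1/\tau$, and $v_a=\sum_b(A(\mu_0)^{-1})_{ba}u_b$ proves the lemma. It remains to show that $j<r$ contradicts the rank assumption.

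*Step 1: Bounds near $\mu_0$.* On the simplex, all $j$-minors are bounded by $V$ and all $(j+1)$-minors by $\tau V$. They have degree at most $kr$. Let $\varrho=1/(5k^2r^2)$. By Lem. B.1, on $\mu_0+\varrho U$ these bounds grow by a factor of at most $3/2$, and $|\det A(z)|\ge V/2$.

Fix $u\in U$. For $z\in\mu_0+\varrho U$, let $e(z)\in\mathbb R^j$ solve
$$\partial_u\chi_a(z)=\sum_be_b(z)\,\partial_{u_b}\chi_a(z),\qquad a\le j.$$
Cramer's rule gives $|e_b(z)|\le3$. For any $\chi\in\mathcal X$, the Schur complement formula expresses the residual as a $(j+1)$-minor divided by $\det A(z)$. Hence
$$\Big|\partial_u\chi(z)-\sum_be_b(z)\,\partial_{u_b}\chi(z)\Big|\le3\tau.\tag{3}$$

*Step 2: Moving to a slice.* Let $\Psi(z)=(\chi(z))_{\chi\in\mathcal X}$. On the slice $\mu_0+\mathrm{span}(u_1,\dots,u_j)$, this is a polynomial of degree at most $k$ in $j$ variables. Its values there lie in a subspace $\mathcal V$ of dimension at most $\binom{j+k}k$, which does not depend on $u$.

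Let $t_0=\varrho/(3r)$ and $0\le t\le t_0$. Solve
$$\dot z=-u+\sum_be_b(z)u_b,\qquad z(0)=\mu_0+tu .$$
The vector field is smooth on $\mu_0+\varrho U$, with $\ell_1$ norm at most $1+3j$. Up to time $t$, we have $\|z-\mu_0\|_1\le(2+3j)t<\varrho$, so the solution exists on $[0,t]$. The point $z(t)$ lies in the slice. By (3), $\Psi$ changes by at most $3\tau t\le\tau$ along the path. Thus $\Psi(\mu_0+tu)$ is within $\tau$ of $\mathcal V$.

*Step 3: Extrapolation.* Every density is $\mu=\mu_0+2u$ for some $u\in U$. Lagrange interpolation writes $\Psi(\mu)$ as a linear combination of the vectors $\Psi(\mu_0+\frac{it_0}ku)$, $0\le i\le k$. The absolute values of the coefficients sum to at most
$$\sum_{i=0}^k\frac{(2k/t_0)^k}{i!\,(k-i)!}\le\Big(\frac{4e}{t_0}\Big)^k\le R^k .$$
So $\Psi(\mu)$ is within $R^k\tau=\epsilon$ of $\mathcal V$ for every $\mu$. Taking coordinates in a basis of $\mathcal V$ as features gives $\mathrm{rank}_\epsilon(\mathcal F)\le\binom{j+k}k$, a contradiction. ∎

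### B.2 From Derivatives to Hard Instances

**Lemma B.3.** Suppose $\mathrm{rank}_\epsilon(\mathcal F)>\binom{r+k}k$ and $0<\gamma\le\epsilon^2/(\alpha\kappa^2R^{2k+2})$. Put $\zeta=1/(4\alpha\kappa^2m)$. Then there are models $f_1^+,\dots,f_m^+\in\mathcal F^+$, densities $\mu_1,\dots,\mu_m$, and vectors $\sigma_j\in\mathbb R^q$ with $\|\sigma_j\|=1$, such that
$$\Big\|f_j^+\Big(\sum_i\lambda_i\mu_i\Big)-\gamma\lambda_j\sigma_j\Big\|\le\gamma\zeta\qquad\text{for all }j\in[m],\ \lambda\in\Delta([m]).\tag{4}$$

*Proof.* Take $\mu_0,\chi_a,v_a$ from Lem. B.2, and let $f^{(a)}$ be a model having $\chi_a$ as a coordinate. For $x\in\mathbb R^r$, write $v(x)=\sum_ax_av_a$. The linear map $x\mapsto\partial_{v(x)}f^{(a)}(\mu_0)$ has $q$ rows, one of which is the basis vector $\mathbf e_a$.

*Step 1: Isolating whole models.* Draw $a_1,\dots,a_{2m}$ independently and uniformly from $[r]$. Let $\Pi_t$ be the orthogonal projection onto the span of the rows belonging to the $a_s$ with $s\ne t$. It has rank at most $2qm=r/4$ and is independent of $a_t$. Therefore $\mathbb E\|\Pi_t\mathbf e_{a_t}\|_2^2\le1/4$.

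It follows that, for some outcome, at least $m$ values of $t$ satisfy $\|\Pi_t\mathbf e_{a_t}\|_2^2\le1/2$. Relabel $m$ of them as $1,\dots,m$. Set $f_t=f^{(a_t)}$ and $x^t=\mathbf e_{a_t}-\Pi_t\mathbf e_{a_t}$.

Then $\|x^t\|_2\le1$, its $a_t$-th coordinate is at least $1/2$, and $\partial_{v(x^t)}f_s(\mu_0)=0$ for $s\ne t$. Rescaling $v(x^t)$ gives vectors $w_t$ of mass zero with
$$\partial_{w_t}f_s(\mu_0)=\mathbb 1[s=t]\,\sigma_t,\qquad\|\sigma_t\|=1,\qquad\|w_t\|_1\le B:=2r^{3/2}/\tau .$$

*Step 2: Passing to densities.* The bound on $\gamma$ gives $3k^2m B^2\gamma\le\zeta$, and in particular $\gamma mB\le1$. With $|w_i|$ denoting entrywise absolute value,
$$\rho=\Big(1-\gamma\sum_i\|w_i\|_1\Big)\mu_0+\gamma\sum_i|w_i|,\qquad\mu_i=\rho+\gamma w_i$$
are therefore densities. Define $f_j^+=f_j-f_j(\rho)\in\mathcal F^+$.

The segment from $\rho$ to $\sum_i\lambda_i\mu_i$ has $\ell_1$ length at most $\gamma B$, and stays within $3\gamma mB$ of $\mu_0$. Integrate the derivative of $f_j$ along it. By (2), replacing that derivative with its value at $\mu_0$ costs at most $3k^2mB^2\gamma^2\le\gamma\zeta$. This proves (4). ∎

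**Proof of Thm. 5.2(a).** Apply Lem. B.3 with $\gamma=2\alpha\kappa\epsilon_0$. For $i<m$, consider the pair $(f_i^+,f_m^+)$ and either distance $\mathbf D$.

At $\mu_i$, their distance is at least $\gamma(1-2\zeta)/\kappa>\alpha\epsilon_0$. At each $\mu_s$ with $s<i$, it is at most $2\kappa\gamma\zeta=\epsilon_0/m$. Hence $\mu_1,\dots,\mu_{m-1}$ is $\alpha$-weakly-$\epsilon_0$-independent. ∎

**Proof of Thm. 5.2(b).** Apply Lem. B.3 with $\gamma=24\kappa\epsilon'$. By (4) and Assumption A, there are events $E_i$ with
$$Q_{f_i^+(\mu_i)}(E_i)-Q_0(E_i)\ge\frac{3\gamma}{4\kappa}.$$
Build the MFC problem with these $\mu_i$ and the reward $\frac16(1+\mathbb 1[o\in E_i]-Q_0(E_i))$.

A population policy amounts to a distribution $\lambda$ over first actions. By (4), its return in model $j$ is at most $\frac16+\frac16\kappa\gamma(\lambda_j+\zeta)$. Always playing $j$ returns at least $\frac16+\frac{\gamma}{8\kappa}$. So an $\epsilon'$-optimal policy must have
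$$\lambda_j\ge\frac1{2\kappa^2}-\zeta\ge\frac1{4\kappa^2}.\tag{5}$$

We finish with the usual bandit change of measure (Auer et al., 2002). Let $\mathbf P_j$ be the law of a run with $K$ trajectories in model $j$. Let $\mathbf P_0$ be its law when every outcome is drawn from $Q_0$.

Whatever the observed agent does, only its outcome $o$ has a model-dependent conditional law. When the population plays $\lambda$, the KL divergence of one trajectory, averaged over $j$, is at most
$$\frac{\kappa^2\gamma^2}m\sum_j(\lambda_j+\zeta)^2\le\frac{4\kappa^2\gamma^2}m .$$
The chain rule and the inequalities of Pinsker and Jensen give
$$\frac1m\sum_j\mathrm{TV}(\mathbf P_0,\mathbf P_j)\le\sqrt{2\kappa^2\gamma^2K/m}.$$

Any output satisfies (5) for at most $4\kappa^2\le m/4$ indices $j$. The average success probability is therefore at most $\frac14+\sqrt{2\kappa^2\gamma^2K/m}$. For this to reach $3/4$, we need
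$$K\ge\frac m{8\kappa^2\gamma^2}=\frac m{4608\,\kappa^4\epsilon'^2}.\qquad∎$$

## C Proofs for the Examples

The first lemma is the elliptical potential argument of Russo and Van Roy (2013). For vector-valued classes, apply it to a largest coordinate of each witnessing difference.

**Lemma C.1.** Let $g_1,\dots,g_T$ lie in an $n$-dimensional space of real functions, with $|g_i|\le C$. Suppose that $\eta\le1$, that $\sum_{s<i}g_i(\mu_s)^2\le C\eta^2$, and that $|g_i(\mu_i)|\ge\eta/C$ for all $i$. Then $T=O_C(n\log(2n/\eta))$.

*Proof.* An Auerbach basis for the maximum norm over $\mu_1,\dots,\mu_T$ gives $g_i(\mu_s)=\langle\theta_i,x_s\rangle$, with $\|\theta_i\|_2\le C\sqrt n$ and $\|x_s\|_2\le\sqrt n$. Let $\Sigma_i=\frac{\eta^2}nI+\sum_{s<i}x_sx_s^\top$.

Then $\theta_i^\top\Sigma_i\theta_i\le(C^2+C)\eta^2$. By Cauchy–Schwarz, $x_i^\top\Sigma_i^{-1}x_i\ge c$ for some $c=c(C)>0$. Comparing determinants gives $(1+c)^T\le(1+Tn/\eta^2)^n$, which implies the claim. ∎

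**Proof of Prop. 4.2.** Choose $j$ with $2^j\le1/(8\epsilon)<2^{j+1}$. Let $\mathcal S\subset[-\frac12,\frac12]^q$ be a grid of spacing $8\epsilon$ with $N=2^{jq}\ge(16\epsilon)^{-q}$ points. Let $Z$ be a Hadamard matrix indexed by $\mathcal S$, and set
$$W_\theta(y)=\theta+2\epsilon Z_{\theta y}\mathbf e_1,\qquad\theta,y\in\mathcal S .$$

For $\theta\ne\theta'$ and every $\mu$, the norm $\|f_\theta(\mu)-f_{\theta'}(\mu)\|$ lies between $\frac12\|\theta-\theta'\|$ and $\frac32\|\theta-\theta'\|$. The distance between a pair therefore varies by a factor of at most $3\kappa^2$ across densities. So the last member of an independent sequence has fewer than $9\kappa^4$ predecessors.

Now take an $\epsilon$-approximation of rank $n$, and restrict it to point masses and the first coordinate. This gives a matrix of rank at most $n+1$ that is entrywise within $1/2$ of $Z$. All singular values of $Z$ equal $\sqrt N$. The Eckart–Young theorem gives $N(N-n-1)\le N^2/4$, so $n\ge\frac34N-1$. ∎

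**Proof of Prop. 4.3.** Let $\mathcal S=[p]$, and put
$$N=\binom pk,\qquad t=\frac1{21p^2N^4},\qquad\iota=\frac t{46\kappa^2\sqrt p}.$$
For each $k$-subset $I\subset[p]$, define the interaction of order $k$
$$f_I(\mu)=\tfrac12\langle\theta_I,\mu\rangle+\iota\prod_{y\in I}\mu(y),\qquad\theta_I\in[-1,1]^p .$$

*Choice of the $\theta_I$.* We require that, for every forest with $2p$ edges on these $N$ subsets and every $u$ with $\|u\|_1=1$, some edge $II'$ satisfies
$$|\langle\theta_I-\theta_{I'},u\rangle|>t.\tag{6}$$
Draw the $\theta_I$ independently and uniformly. For fixed $u$, each $\langle\theta_I,u\rangle$ has density at most $p/2$. Exposing the vertices of a fixed forest outward from its roots shows that all its edge differences are at most $2t$ with probability at most $(2pt)^{2p}$.

There are at most $N^{4p}$ forests, and the $\ell_1$ sphere has a $t/2$-net of size at most $(5/t)^p$. The union bound is $(20p^2N^4t)^p<1$. So some choice satisfies (6).

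*Rank.* Evaluate each $f_I$ at the uniform density on each $k$-subset. The resulting matrix is $\iota k^{-k}$ times the identity, plus a matrix of rank at most $p$. Take $\epsilon=\iota k^{-k}/(2N)\ge p^{-O(k)}$. An entrywise perturbation of size $\epsilon$ leaves the first summand invertible. Hence $\mathrm{rank}_\epsilon(\mathcal F)\ge N-p$.

*Dimension.* Consider an independent sequence at scale $\eta\le1$. Its witnesses $g_i=f_{I_i}-f_{I_i'}+b_i$ satisfy
$$\sum_{s<i}g_i(\mu_s)^2\le\kappa^2\eta^2,\qquad|g_i(\mu_i)|>\eta/\kappa .$$
Take the longest suffix whose edges $I_iI_i'$ contain no forest with $2p$ edges. Its witnesses span a space of dimension at most $2p$. By Lem. C.1, this suffix has length $O(p\log(p/\eta))$.

If it is not the whole sequence, extend it by one element, so that it contains such a forest. Let $G$ be the vector of the corresponding $2p$ witnesses. Over the remaining prefix, $\sum_s\|G(\mu_s)\|^2\le2p\kappa^2\eta^2$. The monomials are $1$-Lipschitz in $\ell_1$, so (6) gives
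$$\|G(\mu)-G(\mu')\|\ge(t/2-2\iota)\|\mu-\mu'\|_1\ge\tfrac t4\|\mu-\mu'\|_1 .$$
If $\mu_*$ minimizes $\|G\|$ over the prefix, it follows that $\sum_s\|\mu_s-\mu_*\|_1^2\le128p\kappa^2\eta^2/t^2$.

Replace each monomial by its value at $\mu_*$. In $\ell_2$ norm over the prefix, this changes each witness by at most $2\iota\sqrt{128p}\,\kappa\eta/t\le\eta/(2\kappa)$. The new witnesses are affine in $\mu$, and satisfy the same inequalities up to constant factors. Lem. C.1 therefore bounds the prefix by $O(p\log(p/\eta))$ as well. ∎
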